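# Distributed Adaptive Quantization over Noisy Broadcast Links: When One-Bit Gaussian Estimation Keeps the π/2 Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $N$ sensors observes a parameter from a fixed, known interval in independent Gaussian noise of known variance $\sigma^2$. The sensors broadcast one bit each, in turn. With error-free links, adaptive quantization is known to attain a mean-squared error (MSE) asymptotic to $\pi\sigma^2/(2N)$. We let every later sensor and the fusion center receive each bit through its own independent copy of a known binary-input symmetric channel, whose capacity may vanish as $N$ grows. The nodes share randomness, and there is no feedback. We prove that the minimax MSE remains asymptotic to $\pi\sigma^2/(2N)$ if and only if $N$ times the link capacity grows faster than $\ln N$. In particular, any fixed channel of positive capacity is as good as a perfect one to first order. This fails for noisy channels when the sensors cannot overhear each other, even with perfect feedback. Above the threshold, we also determine the number of sensors effectively lost, up to polylogarithmic factors.**

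***Index Terms*— Adaptive quantization, distributed estimation, noisy broadcast, wireless sensor networks.**

## I. Introduction

A wireless sensor can spend little bandwidth and little energy on its report. The first constraint makes the report short, and the second makes it unreliable. This paper determines when unreliability has an asymptotic cost in the basic problem of one-bit estimation.

Sensor $n$ observes

$$x_n=\theta+w_n,\qquad n=1,\dots,N, \tag{1}$$

where $|\theta|\le\Delta$, the $w_n$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $\Delta,\sigma$ are fixed and known. The sensors speak in order, and each broadcasts a single bit $b_n\in\{-1,1\}$. Every later sensor and the fusion center (FC) receive this bit through independent copies of a known binary-input symmetric channel. We represent the channel output by the posterior mean $y\in[-1,1]$ of a uniform input. Given input $b$, it has law

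$$(1+by)P(dy), \tag{2}$$

where $P$ is a symmetric probability measure. The *link quality* is $\lambda=\int y^2P(dy)\in(0,1]$, so that

$$E[y\mid b]=\lambda b,\qquad E[y^2\mid b]=\lambda .$$

A binary symmetric channel with crossover probability $p$ has $\lambda=(1-2p)^2$. In general the capacity is $\sum_{k\ge1}\int y^{2k}P(dy)/(2k(2k-1))$ nats, which lies between $\lambda/2$ and $\lambda\ln2$. The channel may depend on $N$.

A sensor may use its observation, its receptions, private coins, and public random variables known to all nodes. The FC estimates $\theta$ from its receptions and the public variables. Let $R_N$ be the infimum of $\sup_{|\theta|\le\Delta}E(\hat\theta-\theta)^2$ over all such schemes.

For error-free links, a fixed threshold loses only a factor $\pi/2$ against the sample mean if it happens to equal $\theta$ [1], [2]. Fang and Li [3], [4] proposed adaptive quantization (AQ), in which each sensor takes the maximum likelihood estimate from the overheard bits as its threshold, and obtained the limit $\pi/2$ for its Cramér-Rao bound. Kipnis and Duchi [5] proved that this factor is attainable and optimal among all sequential one-bit schemes. Optimal rates for other bit budgets and noise classes appear in [6], [7].

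AQ relies on all nodes reconstructing the same thresholds from the same bits, which link errors prevent. Estimators and Cramér-Rao bounds for particular schemes over noisy links were developed in [8], [9], and general lower bounds for estimation through noisy channels in [10], [11]. Independent reception errors have also been studied in El Gamal's noisy broadcast model, where $N$ bits can be collected with $O(N\ln\ln N)$ broadcasts [12] and summed with $O(N)$ broadcasts [13]. Those results concern a fixed channel, and even a constant-factor overhead would destroy the constant $\pi/2$. We know of no earlier scheme that attains this constant over noisy links.

Our main result is that, in the model above,

$$NR_N\to\frac{\pi\sigma^2}{2}\quad\Longleftrightarrow\quad\frac{\lambda N}{\ln N}\to\infty. \tag{3}$$

Merely describing $\theta$ to accuracy $N^{-1/2}$ takes about $\frac12\ln N$ nats. Thus any unbounded factor above this minimum suffices for full one-bit efficiency, even when no node can reliably decode a typical transmitted bit. The gain comes from the fact that the later sensors jointly hold many independent copies of each bit.

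Section II treats networks without overhearing. Section III describes a cooperative AQ scheme and states its performance, and Section IV gives examples. The proofs are in the appendices.

## II. Quantization Without Overhearing

From now on we scale so that $\sigma=1$. The letters $c,C$ denote positive constants that depend at most on $\Delta$ and may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm, always with $p\ge2$. For a standard normal $w$, put

$$g(a)=E\operatorname{sgn}(a+w),\qquad \gamma=\sqrt{2/\pi},$$

so that $g'(a)=\gamma e^{-a^2/2}$. The following lemma bounds the Fisher information of one bit.

*Lemma 1:* Let $q:\mathbb R\to[-1,1]$ be measurable and let $\mu(\theta)=Eq(\theta+w)$. With the convention $0/0=0$,

$$\frac{\mu'(\theta)^2}{1-\mu(\theta)^2}\le\frac2\pi-\Big(1-\frac2\pi\Big)\mu(\theta)^2. \tag{4}$$

*Proposition 1:* Suppose that the sensors cannot hear each other. Even if each is told all earlier receptions of the FC through a perfect feedback link, the worst-case MSE is at least

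$$\big(2\lambda N/\pi+\pi^2/\Delta^2\big)^{-1}.$$

*Proof:* See Appendix A for both statements. ■

Proposition 1 is a standard information-contraction bound, in the spirit of [5], [10], [11]. It shows that without overhearing, and with $\lambda N\to\infty$, the links multiply the asymptotic error by at least $1/\lambda$.

## III. Cooperative Adaptive Quantization Approach

Fix $\theta$. The *history* at a given time consists of the true bits sent so far and the public random variables used so far. A *listener* is the FC or a sensor that has not yet spoken. A listener's data have not influenced the history. Hence, given the history, different listeners have independent data, and their receptions are independent outputs of the channel (2).

Let $K=\lceil12\log_2N\rceil$. In constructing the scheme we assume $\lambda\le1/K$. If this fails, each receiver independently replaces outputs by $0$ so as to reduce the quality to $1/K$. Let $B$ be the least even integer that is at least $A_1K/\lambda$, where $A_1\ge1$ is an absolute constant fixed in Appendix C. Then $B\ge K^2$. In terms of the original link quality,

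$$B\asymp(\lambda^{-1}+\ln N)\ln N. \tag{5}$$

### A. Announcements

The first tool lets all listeners agree exactly on an approximation to a number that none of them knows.

*Proposition 2:* Let $N\ge B$ be sufficiently large. Each of the following *announcements* can be made with $B$ sensors. In each case, any given remaining listener recovers the announced number exactly, except with probability $CN^{-11}$.

1. The network can announce a number $\tau_1$ with $|\tau_1-\theta|\le C$ and $\|\tau_1-\theta\|_p\le C\sqrt{p/B}$.
2. Suppose a block of $n$ bits with sum $S$ has been sent, where $n$ is even and $B\le n\le N$. The network can announce an even integer $D$ such that $W=S-D$ is symmetric and independent of the history at the end of the block. Moreover, $|W|\le n$ and $\|W\|_p\le C\sqrt{pn}$.

*Proof:* See Appendices B and C. ■

### B. AQ with Residual Forwarding

The announcement error $W$ is of the same order as the sampling error of $S$, so it cannot be ignored. We make the next block carry it while also measuring $\theta$. The resulting scheme combines a Robbins-Monro recursion [14] with error feedback, as in sigma-delta modulation [15]. Here, however, no node knows the error being fed back.

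Assume that $N/B$ exceeds a large constant. Put $\rho=\lfloor\sqrt K\rfloor$, let $k_0$ be the least integer with $B\rho^{k_0}\ge N$, and set $J=2k_0+1$. Thus

$$J\le3+2\ln(N/B)/\ln\rho. \tag{6}$$

We use $J$ sensing blocks, of sizes

$$n_j=\min\{B\rho^{j-1},\,B\rho^{J-j},\,n^*\},\qquad N_j=n_1+\dots+n_j,$$

where $n^*$ is the largest even integer for which $N_J+(J+1)B\le N$. By (6), $n^*\ge B$, and so $n_1=n_J=B$. Unused sensors send arbitrary bits.

The network first announces $\tau_1$. For $j=1,\dots,J$, it then proceeds as follows.

1. Each sensor $k$ in block $j$ computes a number $V_k$. If $j=1$, then $V_k=0$. Otherwise the sensor takes its $n_{j-1}$ receptions of block $j-1$, and privately simulates channel outputs for $2n_{j-1}$ dummy bits with sum $-D_{j-1}$. This is possible because $D_{j-1}$ is even and $|D_{j-1}|\le2n_{j-1}$. It lets $V_k$ be the sum of all $3n_{j-1}$ outputs divided by $\lambda$.
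2. The sensor broadcasts
$$b_k=\operatorname{sgn}\Big(x_k-\tau_j+\frac{V_k}{\gamma n_j}\Big). \tag{7}$$
3. The sum $S_j$ of the block is announced as $D_j$, and all listeners set
$$\tau_{j+1}=\tau_j+\frac{D_j}{\gamma N_j}. \tag{8}$$

Each node uses its own decoded values of the announcements, replacing an inadmissible value by $0$. The FC outputs $\tau_{J+1}$ clipped to $[-\Delta,\Delta]$.

With correct decoding, $V_k$ is an unbiased estimate of $W_{j-1}=S_{j-1}-D_{j-1}$. The shift in (7) therefore adds approximately $W_{j-1}$ to $S_j$, and the announcement errors telescope. The dummy bits make the law of $V_k$ depend only on $W_{j-1}$, which prevents a systematic bias.

### C. Performance

*Proposition 3:* There are constants $C_0,C$ such that, if $N\ge C_0B$, then $CJB\le N/2$ and the scheme satisfies

$$\sup_{|\theta|\le\Delta}E(\hat\theta-\theta)^2\le\frac{\pi}{2(N-CJB)}.$$

*Proof:* See Appendix D. ■

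The converse rests on a conflict. A bit carries the most Fisher information when it is balanced. To inform the FC about $\theta$, however, the bits must be biased given $\theta$ and the history.

*Proposition 4:* Let $\ell=\max\{0,\ln(\Delta^2/(2\pi eR_N))\}$. Then

$$2\lambda N\ge\ell,\qquad N\ge\frac{\pi}{2R_N}+\frac{\pi-2}{4\lambda}\,\ell-\frac{\pi^3}{2\Delta^2}. \tag{9}$$

These bounds hold even if the links between sensors are error-free.

*Proof:* See Appendix A. ■

*Theorem 1:* In the model of Section I with $\sigma=1$, the following hold for every channel (2) and all $N\ge C$.

(a) The minimax MSE satisfies

$$c\big(N^{-1}+e^{-2\lambda N}\big)\le R_N\le C\big(N^{-1}+e^{-c\lambda N}\big).$$

(b) Define the number of lost sensors $L_N$ by $R_N=\pi/(2(N-L_N))$. If $\lambda N\ge C\ln N$, then

$$c\,\frac{\ln N}{\lambda}\le L_N\le C\Big(\frac1\lambda+\ln N\Big)\ln N\;\frac{\ln(\lambda N)}{\ln\ln N}.$$

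(c) Along any sequence of channels, $NR_N\to\pi/2$ if and only if $\lambda N/\ln N\to\infty$.

*Proof:* The lower bound in (a) follows from (9). For $\lambda N\ge C\ln N$, Proposition 3 together with (5) and (6) gives the upper bounds in (a) and (b). The remaining case of (a) is proved at the end of Appendix C.

Whenever $R_N\le C/N$, we have $\ell\ge\ln N-C$, so (9) gives $L_N\ge c\ln N/\lambda$ for large $N$. This proves the lower bound in (b). It also proves necessity in (c), since $NR_N\to\pi/2$ means $L_N/N\to0$. Conversely, if $\lambda N/\ln N\to\infty$, then $N/B\to\infty$, and $JB/N\to0$ by (6). Propositions 3 and 4 then give $NR_N\to\pi/2$. ■

## IV. Examples and Discussion

*Bit flips.* Suppose every link flips 40% of the bits, so that $\lambda=1/25$. Without overhearing, the asymptotic MSE is at least $25\pi/2\approx39.3$ times that of the sample mean, even with feedback. With overhearing through equally poor links, the factor is $\pi/2$. For any fixed channel with $\lambda>0$, only $O(\ln^3N/\ln\ln N)$ sensors are lost.

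*Erasures.* If each bit reaches each listener with probability $\lambda$, the FC catches $\lambda N$ bits on average. It attains the $\pi/2$ limit exactly when this number grows faster than $\ln N$.

*Transmit energy.* Antipodal signaling in Gaussian channel noise at signal-to-noise ratio $s$ has $s/(1+s)\le\lambda\le s$. The lower bound comes from linear estimation of the input, and the upper bound from the Gaussian channel capacity. Hence the $\pi/2$ limit is attained exactly when the total transmit energy $Ns$ of the network grows faster than $\ln N$. Without overhearing, it would have to grow faster than $N$. Energy spent on reception is not counted here.

For fixed $a>1$ and $C\ln N\le\lambda N\le(\ln N)^a$, the bounds in Theorem 1(b) match up to constants:

$$R_N=\frac{\pi}{2N}\Big(1+\Theta\Big(\frac{\ln N}{\lambda N}\Big)\Big).$$

For stronger links, a polylogarithmic gap in $L_N$ remains. The constants in the construction are large, and we make no claim about its performance in small networks.

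## Appendix A
## Proofs of Lemma 1 and Propositions 1 and 4

*Lemma 1.* If $|\mu|=1$, then $q$ is constant almost everywhere and the claim is trivial. Otherwise let $\delta=g^{-1}(\mu)$. We have $\mu'=E[wq(\theta+w)]$ and

$$(w+\delta)\big(\operatorname{sgn}(w+\delta)-q(\theta+w)\big)\ge0.$$

Taking expectations gives $\mu'\le g'(\delta)$. Replacing $w+\delta$ by $-w+\delta$ gives $-\mu'\le g'(\delta)$.

Let $F(\mu)=g'(g^{-1}(\mu))^2$. This function is even, with $F(0)=2/\pi$, $F(1-)=0$ and $F''(\mu)=2g^{-1}(\mu)^2-2$. Thus, for $0<\mu<1$,

$$F(\mu)=\frac2\pi-\mu^2+\mu^4\int_0^12(1-t)\Big(\frac{g^{-1}(\mu t)}{\mu}\Big)^2dt.$$

Since $g^{-1}$ is convex on $[0,1)$, the integral increases with $\mu$. Its limit at $1$ is $1-2/\pi$. Therefore $F(\mu)\le(1-\mu^2)(2/\pi-(1-2/\pi)\mu^2)$, which proves (4). ■

For the propositions, give $\theta$ the density $\Delta^{-1}\cos^2(\pi\theta/(2\Delta))$ on $[-\Delta,\Delta]$. This prior has Fisher information $\pi^2/\Delta^2$ and differential entropy at least $\ln\Delta$. Let $U$ denote the public randomness, and let $R$ be the worst-case MSE of a given scheme. The van Trees inequality [16] states that

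$$1/R\le\pi^2/\Delta^2+\bar I, \tag{10}$$

where $\bar I$ is the Fisher information of the data, averaged over $\theta$ and $U$.

*Proposition 1.* Given $U$ and the FC's earlier receptions, its next reception has law $(1+\mu y)P(dy)$, with $\mu$ as in Lemma 1. By symmetry of $P$, its Fisher information is

$$\mu'^2\int\frac{y^2}{1-\mu^2y^2}P(dy)\le\frac{\lambda\mu'^2}{1-\mu^2}\le\frac{2\lambda}{\pi}.$$

Sum over the sensors and apply (10). ■

*Proposition 4.* Let $\mu_n=E[b_n\mid\theta,U,b_1,\dots,b_{n-1}]$ and $\Lambda=\sum_nE\mu_n^2$. Given the earlier bits, the law of the receptions of sensor $n$ does not depend on $\theta$, so Lemma 1 applies to $\mu_n$. The FC's estimate is a randomized function of $U$ and the true bits. Hence (4) and (10) give

$$1/R\le\pi^2/\Delta^2+2N/\pi-(1-2/\pi)\Lambda. \tag{11}$$

Let $y_1,\dots,y_N$ be the FC's receptions. Given $\theta$, $U$, the earlier bits and the FC's earlier receptions, $y_n$ has law $(1+\mu_ny)P(dy)$. Its relative entropy from $P$ is at most its $\chi^2$-divergence from $P$, which is $\lambda\mu_n^2$. The chain rule and the maximum-entropy property of the Gaussian law now yield

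$$\lambda\Lambda\ge I(\theta;y_1,\dots,y_N\mid U)\ge\ln\Delta-\tfrac12\ln(2\pi eR).$$

Combine this with (11) and $0\le\Lambda\le N$, and let $R$ decrease to $R_N$. ■

## Appendix B
## Announcing a Phase

We use the Hoeffding, Bernstein and bounded-differences inequalities in their standard forms [17]. In this appendix $K$ is a free parameter and all constants are absolute.

*Lemma 2:* Let $K\ge4$ be an integer with $\lambda K\le1$. Suppose each remaining sensor can compute, by a common rule, a complex number $v$ with $|v|\le1$ and

$$E[v\mid\text{history}]=ae^{i\psi},$$

where $a\ge1/2$ is nonrandom and $\psi$ is determined by the history. Then a procedure using at most $A_0K/\lambda$ sensors produces a variable $\Xi$, determined by the new history, with the following properties.

1. $\Xi$ is symmetric and independent of the initial history. Also $|\Xi|\le1/2$ and $\|\Xi\|_p\le C\sqrt{p\lambda/K}$.
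2. Any given remaining listener computes $\psi+\Xi$ modulo $2\pi$ to within $2^{3-K}$, except with probability $C2^{-K}$.

*Proof:* Layers of sensors repeatedly double the phase. Its digits are then recovered from the fine end, as in Kitaev's phase estimation [18], and protected by a random tree code (compare [19]). Layered amplification of weak messages also appears in [20].

Let $\eta=1/40$ and $m=\lceil A/\lambda\rceil$, where $A$ is a large constant. Then $\lambda m\ge A$ and $m\ge AK$. The constants $c,C$ in this proof do not depend on $A$.

**Step 1: Doubling.** Put $f(z)=\kappa(|z|)z^2/|z|^2$, where $\kappa$ is a smooth function with values in $[0,1]$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. As a map of the plane, $f$ has bounded first and second derivatives. It commutes with conjugation, and $f(e^{iu}z)=e^{2iu}f(z)$.

Layer $t=0,\dots,K-1$ has $m_t=m\lceil K2^{-t}\rceil$ sensors. Sensor $k$ in this layer has a fresh public uniform angle $u_k$ and a private number $v_k$. It sends a random bit with mean $\operatorname{Re}(v_ke^{-iu_k})$. From its receptions of the layer, each listener forms

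$$Z_t=\frac{2}{\lambda m_t}\sum_ky_ke^{iu_k}.$$

In layer $0$, $v_k$ is the number in the hypothesis. A sensor in layer $t+1$ uses $v_k=f(Z_t)$, with its own copy of $Z_t$.

Let $z_0=ae^{i\psi}$, and let $z_{t+1}$ be the conditional mean of $f(Z_t)$ given the history after layer $t$. Given the history before layer $t$, the pairs $(u_k,b_k)$ are i.i.d., with

$$E[b_k\mid u_k]=\operatorname{Re}(z_te^{-iu_k}).$$

Thus both $Z_t$ and $\tilde Z_t=(2/m_t)\sum_kb_ke^{iu_k}$ have conditional mean $z_t$, and $E|Z_t-z_t|^2\le4/A$. Given the pairs as well, $E|Z_t-\tilde Z_t|^2\le4/A$.

Set $\psi_0=\psi$. Call layer $t$ *good* if all earlier layers are good and

$$|\tilde Z_t-z_t|\le\eta,\qquad|z_{t+1}e^{-2i\psi_t}-1|\le\eta.$$

Let $\xi_t=\arg(z_{t+1}e^{-2i\psi_t})$ if the layer is good, and $\xi_t=0$ otherwise. Define

$$\psi_{t+1}=2\psi_t+\xi_t,\qquad\Xi=\sum_{t=0}^{K-1}2^{-t-1}\xi_t.$$

Since $|\xi_t|\le2\eta$,

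$$|\Xi|\le2\eta,\qquad|2^t(\psi+\Xi)-\psi_t|\le2\eta. \tag{12}$$

Condition on a history in which all layers before $t$ are good. Then $z_t=|z_t|e^{i\psi_t}$ with $|z_t|\ge1/2$. The law of the pairs $(u_k-\psi_t,b_k)$ depends only on $|z_t|$, and it is invariant under negating all the angles. These pairs determine $z_{t+1}e^{-2i\psi_t}$ and $\tilde Z_te^{-i\psi_t}$, and negation conjugates both. Negation therefore preserves goodness and $|z_{t+1}|$, and reverses $\xi_t$. By induction, the sequence $(\xi_t)$ is symmetric and independent of the initial history. The same then holds for $\Xi$.

Under the same conditioning, the mean of $z_{t+1}e^{-2i\psi_t}$ is real. Since $f$ is Lipschitz and $f(z_t)=e^{2i\psi_t}$, this mean is within $C/\sqrt A\le\eta/2$ of $1$.

Now fix the pairs and delete one summand $\delta$ from $Z_t$. This summand is independent of the others. By Taylor's formula, its deletion changes $Ef(Z_t)$ by at most

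$$C\big(|E\delta|+E|\delta|^2\big)\le C\Big(\frac2{m_t}+\frac4{\lambda m_t^2}\Big)\le\frac C{m_t}.$$

Replacing one pair thus changes $z_{t+1}$ by at most $C/m_t$. The bounded-differences inequality gives

$$\Pr\{|z_{t+1}-Ez_{t+1}|>r\}\le4e^{-cm_tr^2},$$

and the same bound holds for $\tilde Z_t$. All layers are therefore good, except with probability $8Ke^{-cm}\le2^{-K}$.

On a good layer, $|\xi_t|\le2|\operatorname{Im}(z_{t+1}e^{-2i\psi_t})|$. Hence $\|\xi_t\|_p\le C\sqrt{p/m_t}$, and

$$\|\Xi\|_p\le C\sum_t2^{-t}\sqrt{p2^t/(mK)}\le C\sqrt{p\lambda/K}.$$

This proves property 1.

For the rest of the proof, condition on a history in which all $K$ layers are good. For each $t$, Chebyshev's inequality shows that a listener has $|Z_t-\tilde Z_t|\le\eta$ with probability at least $7/8$. In that event $\arg Z_t$ is within $8\eta$ of $\psi_t$. By (12),

$$\arg Z_t\ \text{ is within }10\eta<\pi/6\ \text{ of }\ 2^t(\psi+\Xi)\pmod{2\pi}. \tag{13}$$

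This probability bound remains valid given any later history, for as long as the node is a listener.

**Step 2: Digits.** Put $\chi=3\cdot2^K(\psi+\Xi)/(2\pi)$, and let $q$ be either $\lfloor\chi\rfloor$ or $\lfloor\chi\rfloor+1$. Write $q_j=q\bmod(3\cdot2^j)$. Then

$$q_j=q_{j-1}+3\cdot2^{j-1}d_j,\qquad d_j\in\{0,1\},\quad 1\le j\le K.$$

The angle $2\pi q_j/(3\cdot2^j)$ is within $\pi/3$ of $2^{K-j}(\psi+\Xi)$. The other value of $d_j$ gives the antipodal angle. A listener that knows $q_{j-1}$ chooses the candidate closer to $\arg Z_{K-j}$, and it obtains $d_j$ whenever (13) holds for $t=K-j$. We set $d_j=0$ for $j>K$.

**Step 3: Coding.** The following procedure is run three times, once for each assumed value of $q_0\in\{0,1,2\}$. It uses $2K$ new layers of $m$ sensors each.

For each sensor $k$ in layer $j$ and each word $\omega\in\{0,1\}^j$, draw a fresh public random sign $s_k(\omega)$. After $j$ layers, a listener decodes a word that maximizes

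$$\sum_{l\le j}\ \sum_{k\in\text{layer }l}y_k\,s_k(\omega_1,\dots,\omega_l).$$

A sensor in layer $j$ decodes the first $j-1$ digits and appends a digit by Step 2, or a zero if $j>K$. It sends the sign $s_k$ of the resulting word.

Consider a run whose assumed $q_0$ is correct for one of the two choices of $q$. Write $d^j=(d_1,\dots,d_j)$. Call layer $j$ *separating* if

$$\sum_{k\in\text{layer }j}b_k\big(s_k(d^j)-s_k(\omega)\big)\ge m/4\qquad\text{for all }\omega\ne d^j.$$

Condition on a history in which layers $1,\dots,j$ are separating. There are $2^{l-1}$ words whose first error is at position $j-l+1$. For each of them, the score of $d^j$ minus its score is a sum of $lm$ independent terms in $[-2,2]$. This sum has mean at least $\lambda lm/4$ and variance at most $4\lambda lm$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-cAl}\le32^{-l}$. The decoding error probability is thus at most $\frac12\sum_{l\ge1}16^{-l}<1/8$.

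Together with Step 2, this shows that the sensors of layer $j+1$ hold the correct word independently, each with probability at least $3/4$. The same is true for $j=0$. A sensor's word is independent of its own fresh signs, so $E[b_ks_k(\omega)]$ is the probability that its word equals $\omega$. Each summand in the definition of separation therefore has mean at least $1/2$. By Hoeffding's inequality and a union bound, layer $j+1$ fails to separate with probability at most $4^Ke^{-cm}$.

All $2K$ layers are consequently separating, except with probability $2K4^Ke^{-cm}\le2^{-K}$. A listener then errs in the first $K$ digits with probability at most $\sum_{l>K}16^{-l}\le2^{-K}$.

Thus, except with probability $C2^{-K}$, two of a listener's three outputs are $\lfloor\chi\rfloor$ and $\lfloor\chi\rfloor+1$ modulo $3\cdot2^K$. The listener selects any output adjacent to another output. Every adjacent pair contains one of those two values, so the selected output is within $2$ of $\chi$. This proves property 2. The procedure uses at most $9Km\le18AK/\lambda$ sensors. ■

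## Appendix C
## Proof of Proposition 2

*Part 1.* Apply Lemma 2 to $v=e^{i\alpha x}$ with $\alpha=\min\{1,1/\Delta\}$. Here $a=e^{-\alpha^2/2}\ge1/2$ and $\psi=\alpha\theta\in[-1,1]$, so there is no ambiguity modulo $2\pi$. Except with probability $C2^{-K}$, a listener learns $T=\theta+\Xi/\alpha$ to within $C2^{-K}$.

Let $\tau_1$ be the point nearest to $T$ in a grid of spacing $1/N$ with a fresh public uniform shift. Each listener rounds its own value to this grid. A cell boundary lies within $C2^{-K}$ of $T$ with probability at most $CN2^{-K}\le CN^{-11}$. The bounds on $\tau_1-\theta$ follow from those on $\Xi$.

*Part 2.* Put $\nu=\varepsilon/\sqrt{\lambda nK}$, where $\varepsilon\le1$ is a small absolute constant. Since $\lambda n\ge K$, we have $\nu\le\varepsilon/K$. Let

$$\zeta=E[e^{i\nu y}\mid b=1]=\int\cos(\nu y)P(dy)+i\int y\sin(\nu y)P(dy),$$

and let $\alpha=\arg\zeta$. Then $\operatorname{Re}\zeta\ge1-\lambda\nu^2/2$ and $\lambda\nu/2\le\alpha\le2\lambda\nu$.

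Each sensor computes $v=\exp(i\nu\sum_ky_k)$ from its receptions of the block. An input $-1$ conjugates $\zeta$, so

$$E[v\mid\text{history}]=|\zeta|^ne^{i\alpha S},\qquad|\zeta|^n\ge1-n\lambda\nu^2/2\ge1/2.$$

Lemma 2 therefore applies with $\psi=\alpha S$.

A listener resolves the multiple of $2\pi$ using its own estimate $\hat S=\sum_ky_k/\lambda$. For small enough $\varepsilon$, Bernstein's inequality gives

$$\Pr\{\alpha|\hat S-S|>1\}\le2\exp\Big(-c\min\Big\{\frac1{\nu^2\lambda n},\frac1\nu\Big\}\Big)\le2\cdot2^{-K}.$$

The listener takes the lift of its angle nearest to $\alpha\hat S$. Since $1+1/2+2^{3-K}<\pi$, it learns $T=S+\Xi/\alpha$ to within $2^{3-K}/\alpha$, except with probability $C2^{-K}$.

Choose $A_1=\max\{A_0,4/\varepsilon^2\}$. Then

$$1/\alpha\le(2/\varepsilon)\sqrt{nK/\lambda}\le n. \tag{14}$$

Let $D$ be the even integer nearest to $T+U'$, where $U'$ is a fresh public uniform variable on $[-1,1]$. As in Part 1, a listener obtains $D$ except with probability $CN2^{-K}$.

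Because $S$ is even, $D-S$ is the even integer nearest to $\Xi/\alpha+U'$. Hence $W$ is symmetric and independent of the earlier history, and $|W|\le|\Xi|/\alpha+2$. Lemma 2 and (14) give the stated bounds. ■

*The remaining case of Theorem 1(a).* Suppose $\lambda N<C\ln N$, and put $K'=\lfloor\lambda N/A_0\rfloor$. If $K'<4$, the estimate $0$ suffices. Otherwise, since $\lambda K'\le1$ for large $N$, we may apply Lemma 2 with parameter $K'$ and with $v$ as in Part 1. The FC takes its angle in $(-\pi,\pi]$, divides by $\alpha$, and clips to $[-\Delta,\Delta]$. Its MSE is at most

$$C(\lambda/K'+2^{-K'})\le C(N^{-1}+e^{-c\lambda N}).\qquad■$$

## Appendix D
## Proof of Proposition 3

We analyze the ideal process in which every node is given the correct announced values. The real process agrees with it unless some node would decode an announcement incorrectly. There are at most $N^2$ decodings, so this has probability at most $CN^{-9}$. Because the estimate is clipped, the added MSE is at most $CN^{-9}$.

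**Step 1: Block sizes.** Consecutive sizes differ by a factor of at most $\rho$. Increasing $n^*$ by $2$ adds at most $2J$ sensors. Hence, for large $C_0$,

$$N_J\ge N-3JB\ge N/2,\qquad n^*\ge N/(2J).$$

Also $N_j\ge\min\{B\rho^{j-1},n^*\}$. By (6),

$$\sum_{j=1}^J\frac{B}{N_j}\le\sum_{j=1}^J\sqrt{\frac B{N_j}}\le C+J\sqrt{\frac{2JB}N}\le C. \tag{15}$$

**Step 2: The error recursion.** Put $e_j=\theta-\tau_j$ and $X_0=W_0=0$. For $j\ge1$, define $X_j$ by

$$e_{j+1}=\frac{W_j-X_j}{\gamma N_j}. \tag{16}$$

Equation (8) then gives

$$X_j-X_{j-1}=S_j-\gamma n_je_j-W_{j-1}. \tag{17}$$

Given the history before block $j$, its bits are i.i.d. The law of $V_k$ depends only on $W=W_{j-1}$. It has mean $W$ and variance at most $3\rho n_j/\lambda$, and replacing $W$ by $-W$ reflects it. For $V$ with this law and $n=n_j$, define

$$r_j(e,W)=nEg\Big(e+\frac V{\gamma n}\Big)-\gamma ne-W.$$

The conditional mean of (17) is $r_j(e_j,W_{j-1})$, and $r_j(0,\cdot)$ is odd. We claim that

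$$|r_j(e,W)-r_j(0,W)|\le C|e|\min\Big\{n,\ ne^2+\frac{W^2}n+\frac\rho\lambda\Big\}, \tag{18}$$

$$|r_j(0,W)|\le C|W|\min\Big\{1,\ \frac{W^2}{n^2}+\frac\rho{\lambda n}\Big\}. \tag{19}$$

For (18), differentiate in $e$ and use $|g'(a)-\gamma|\le\gamma\min\{1,a^2/2\}$.

For (19), note that increasing $W$ by $2$ changes one channel input from $-1$ to $1$. Let $H$ be the contribution of the other inputs to $V/(\gamma n)$. Let $\delta=y/(\lambda\gamma n)$, where $y$ is an independent output for input $1$. Then $E\delta=1/(\gamma n)$ and $E|\delta|^3\le C/(\lambda^2n^3)$. Since $g'''$ is bounded,

$$\begin{aligned}r_j(0,W+2)-r_j(0,W)&=nE[g(H+\delta)-g(H-\delta)]-2\\&=2\big(Eg'(H)/\gamma-1\big)+O\big((\lambda n)^{-2}\big).\end{aligned}$$

Here $EH^2\le C((|W|+1)^2/n^2+\rho/(\lambda n))$ and $\lambda n\ge1$. Summing these increments from $r_j(0,0)=0$ proves (19).

**Step 3: The martingale part.** Write (17) as $M_j'+M_j+Q_j$, where

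$$\begin{aligned}M_j'&=r_j(0,W_{j-1}),\\ M_j&=S_j-E[S_j\mid\text{history before block }j],\\ Q_j&=r_j(e_j,W_{j-1})-r_j(0,W_{j-1}).\end{aligned}$$

The variable $W_{j-1}$ is symmetric and independent of the history at the end of block $j-1$. Hence $M_1',M_1,M_2',M_2,\dots$ is a martingale difference sequence. We have $EM_j^2\le n_j$. By (19), Proposition 2 and $1/\lambda\le B/K$,

$$E(M_j')^2\le\frac{C\rho^3}{\lambda^2n_j}\le\frac{C\rho^3B}{K^2}\le CB.$$

Moreover, $M_j$ and $M_j'$ are conditionally sub-Gaussian, with variance proxies $n_j$ and $Cn_{j-1}$ respectively. The latter follows from $|M_j'|\le C|W_{j-1}|$, and $M_1'=0$. Thus $Y_j=\sum_{l\le j}(M_l'+M_l)$ satisfies

$$EY_J^2\le N_J+CJB,\qquad\|Y_j\|_p\le C\sqrt{pN_j}. \tag{20}$$

**Step 4: The remainder.** Use the convention $N_0=B$. We show that

$$\|Q_j\|_2\le CB/\sqrt{N_{j-1}}. \tag{21}$$

For a constant $C_1$ to be chosen, define

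$$\Gamma=B|e_1|+\sum_{l=1}^J\frac B{N_l}(|Y_l|+|W_l|),$$

$$\bar e_1=|e_1|,\qquad\bar e_{j+1}=C_1\frac{|Y_j|+|W_j|+\Gamma}{N_j}.$$

By (15), (20) and Proposition 2,

$$\|\Gamma\|_p\le C\sqrt{pB},\qquad\|\bar e_j\|_p\le C\sqrt{p/N_{j-1}}.$$

Let $\mathcal G$ be the event that $n_j\bar e_j^2\le B$ and $W_{j-1}^2/n_j\le B$ for all $j\le J$. Each of these $2J$ variables has $L^K$ norm at most $CK\rho$. Since $B\ge K^2$, Markov's inequality gives, for large $N$,

$$\Pr(\mathcal G^c)\le2J(C/\sqrt K)^K\le N^{-10}.$$

On $\mathcal G$ we prove by induction that $|e_j|\le\bar e_j$. This holds for $j=1$. Suppose it holds up to $j$. By (18) and $\rho/\lambda\le B$, we have $|Q_l|\le CB|e_l|$ for $l\le j$. Using (16), for every $k\le j$,

$$|X_k-Y_k|\le C\Gamma+C\sum_{1\le l<k}\frac B{N_l}|X_l-Y_l|.$$

The discrete Grönwall inequality and (15) give $|X_j-Y_j|\le C'\Gamma$, with $C'$ independent of $C_1$ and $j$. Taking $C_1=\max\{1,C'\}/\gamma$, equation (16) gives $|e_{j+1}|\le\bar e_{j+1}$. This completes the induction.

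Consequently $|Q_j|\le CB\bar e_j$ on $\mathcal G$. On every outcome, (8) and $|D_j|\le2n_j$ give $|e_j|\le CJ$, so $|Q_j|\le CN^2$ by (18). These two bounds prove (21).

**Step 5: Conclusion.** By (15) and (21), $\|\sum_jQ_j\|_2\le C\sqrt B$. Since $Q_j$ is determined before block $j$, the martingale property gives

$$|E[Y_JQ_j]|=|E[(Y_{j-1}+M_j')Q_j]|\le C\sqrt{N_{j-1}}\cdot\frac B{\sqrt{N_{j-1}}}=CB.$$

Together with (20), this yields $EX_J^2\le N_J+CJB$.

By (17), $X_J$ is determined before the last announcement. Thus $W_J$ is independent of it, has mean zero, and has variance at most $Cn_J=CB$. Equation (16) gives

$$Ee_{J+1}^2\le\frac\pi2\cdot\frac{N_J+CJB}{N_J^2}.$$

Clipping cannot increase the error, and the decoding term $CN^{-9}$ is absorbed by enlarging $C$. Finally,

$$\frac{N_J^2}{N_J+CJB}\ge N_J-CJB\ge N-(C+3)JB.$$

By (6), the last expression is at least $N/2$ when $C_0$ is large. ■
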